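# Prune, Not Truncate: Optimal Rates for Combinatorial Extrapolation to an Unknown Target

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial distribution shift, in which the training data change one factor of the input at a time (e.g., object or background) and the test data change several at once. For bilinear labels, Simchowitz, Gupta and Zhang (2023) showed that a learner can extrapolate consistently without seeing the target, provided the spectrum decays like $i^{-(1+\gamma)}$. We determine the optimal rate for this problem. Training risk $\varepsilon^2$ can be converted into test risk $(\varepsilon^2)^{(6\gamma+4)/(6\gamma+5)}$, and no method does better. More generally, with $d$ factors and effective rank $r$, the optimal test risk is of order $r^{(d-1)/(d+1)}\varepsilon^2$. The method parallels an idea of Shen et al. (2022): a spectral projection computed from unlabeled data can remove the interaction between factors while keeping their separate effects. Truncating the spectrum is provably suboptimal.

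## 1 Introduction

A model may be trained on new objects against familiar backgrounds, and on familiar objects against new backgrounds, and then be tested on new objects against new backgrounds. The test inputs lie outside the training support, so bounds based on density ratios do not apply.

Simchowitz, Gupta and Zhang (2023), henceforth SGZ, formalized this problem for labels given by an inner product of two embeddings. Their learner sees training data and unlabeled data from the familiar "anchor" block. It is not told which part of the training marginals the test distribution will use. Under spectral decay $i^{-(1+\gamma)}$, they prove that a two-stage procedure is consistent for every $\gamma>0$. They also prove that ordinary least squares is consistent if $\gamma>3$ and its output happens to be well conditioned. To our knowledge, the best achievable rate has remained unknown, including whether the test risk can be kept proportional to the training risk.

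In this paper, we settle this question with matching upper and lower bounds. **The optimal ratio of test risk to training risk is the cube root of the effective rank.** Under the assumptions of SGZ, the optimal exponent is therefore $(6\gamma+4)/(6\gamma+5)$. We also solve the problem for any fixed number of factors (Theorem 1). For two factors and function classes of polynomial size, the same exponent gives the optimal rate in the number of labels, up to a logarithmic factor (Theorem 2).

Our method has a parallel in the explanation that Shen et al. (2022) give for domain transfer in contrastive learning. On a grid of classes and domains, their augmentation graph has eigenvectors that depend on the class alone, on the domain alone, or on the interaction of the two. Transfer succeeds when spectral pre-training on unlabeled pairs discards the interaction.

A similar split holds for the *error* of a fitted model. The training data control the parts of the error that involve a single factor, so only the interaction has to be removed. In the model of Shen et al., the interaction has the smallest eigenvalue, and truncation removes it. In our setting it can lie in any direction, and truncation loses a polynomial factor (Proposition 3). We instead build matrices from unlabeled training inputs whose top eigenvectors are the dangerous directions for all possible targets at once, and we prune those directions.

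## 2 Related work

**Combinatorial extrapolation.** SGZ is the closest work, and we adopt its assumptions. Netanyahu et al. (2023) treat finite-rank models with a well-conditioned anchor block, and Jung et al. (2026) apply this theory to imitation learning. Our bounds need neither a spectral gap nor a lower bound on any singular value. Dong and Ma (2023) and Šola, Shen and Bühlmann (2026) study extrapolation to new combinations in other models.

**Completing a missing block.** Cai, Cai and Zhang (2016) complete a matrix block under a singular value gap, and Zhang (2019) completes low-rank tensors from a core block and its arms. Chen, Xi and Yu (2024) handle arbitrary observation patterns for additive and rank-one matrices. In these works, the measure under which error is evaluated is known. Thresholding small singular values is classical in skeleton approximation (Goreinov et al., 1997; Chiu and Demanet, 2013).

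**Ideas used in the proofs.** Grouping singular values by scale is related to the well-tempered partition of SGZ. A remainder that is a product of estimation errors is familiar from doubly robust estimation (Chernozhukov et al., 2018). Using large eigenvalues to flag suspect directions is familiar from robust statistics (Diakonikolas et al., 2016; Lai et al., 2016). Our lower bound is in the spirit of lower bounds for adaptation (Brown and Low, 1996).

## 3 Setup

### 3.1 Combinatorial distribution shift

**Data.** An input $x=(x_1,\dots,x_d)$ has $d\ge2$ factors. Factor $j$ has an anchor distribution $\mu_j$ and a target distribution $\nu_j$. For $S\subseteq[d]$, let $\mu_S$ be the product measure that uses $\nu_j$ for $j\in S$ and $\mu_j$ otherwise. Training and test inputs have laws $D$ and $D_{\rm test}$, and share a regression function $h^\star$. We write $\|\cdot\|_D$ for the $L^2(D)$ norm. Fix $\kappa\ge1$.

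- **(A1) Coverage.** $\mu_S\le\kappa D$ whenever $|S|\le1$, and $D_{\rm test}\le\kappa\sum_S\mu_S$.

**Two factors.** For $d=2$ we also assume the following.

- **(A2) Model.** $h^\star(x)=\langle f_1^\star(x_1),f_2^\star(x_2)\rangle$ in a Hilbert space, and $\mathbb E_{\mu_j}f_j^\star f_j^{\star\top}=\Sigma$ for $j=1,2$. The operator $\Sigma$ is trace class, with positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and eigenvectors $e_i$.
- **(A3) Covariance.** $\mathbb E_{\nu_j}f_j^\star f_j^{\star\top}\preceq\kappa\Sigma$.
- **(A4) Approximation.** Put $\phi^\star_{j,i}=\langle f_j^\star,e_i\rangle/\sqrt{\sigma_i}$ and $h_k^\star=\sum_{i\le k}\sigma_i\phi^\star_{1,i}\phi^\star_{2,i}$. Then $\|h^\star-h_k^\star\|_D^2\le\kappa\sum_{i>k}\sigma_i^2$ for all $k\ge0$.

Conditions (A1)–(A4) are Assumptions 2.1–2.5 of SGZ, with a single constant. We use $k=0$ in (A4) only when $\sigma_1$ is at most the training error $\varepsilon$. For uniform notation, set $\sigma_{j,i}=\sigma_i$ and $h^\star_{j,k}=h^\star_k$.

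**More factors.** For $d\ge3$, we use the multilinear analogues.

- **(A2)** $h^\star(x)=W^\star(\phi_1^\star(x_1),\dots,\phi_d^\star(x_d))$ for a tensor $W^\star$ of arbitrary finite size. We normalize as in the higher-order SVD: $\mathbb E_{\mu_j}\phi_j^\star\phi_j^{\star\top}=I$ and $W^\star_{(j)}W_{(j)}^{\star\top}=\mathrm{diag}(\sigma_{j,i}^2)$. Here $W_{(j)}$ denotes the mode-$j$ unfolding, and the $\sigma_{j,i}$ are positive and nonincreasing in $i$.
- **(A3)** $\mathbb E_{\nu_j}\phi_j^\star\phi_j^{\star\top}\preceq\kappa I$.
- **(A4)** $\|h^\star-h^\star_{j,k}\|_D^2\le\kappa\sum_{i>k}\sigma_{j,i}^2$ for all $j$ and $k\ge0$, where $h^\star_{j,k}$ keeps only the first $k$ coordinates of $\phi^\star_j$.

**Learner and metric.** An *extrapolator* receives a function $\hat h$ with $\|\hat h-h^\star\|_D\le\varepsilon$, together with the unlabeled distributions $D,\mu_1,\dots,\mu_d$. It knows $\kappa$, $\varepsilon$ and the spectral class under study. **It does not receive $\nu_1,\dots,\nu_d$ or $D_{\rm test}$.** It returns a function $\tilde h$, possibly at random. For a class of instances, the minimax risk is

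$$\mathcal R(\varepsilon)=\inf_{\text{extrapolators}}\ \sup_{\text{instances},\ \hat h}\ \mathbb E\|\tilde h-h^\star\|^2_{D_{\rm test}}.$$

Section 4.3 replaces $\hat h$ and the distributions by samples.

**Effective rank.** For $r\ge1$ and $l\in\mathbb Z$, define

$$K=r^{1/(d+1)},\qquad \tau=\varepsilon/\sqrt K,\qquad s_l=2^{-l}\tau .$$

An instance has *effective rank at most $r$* at accuracy $\varepsilon$ if

$$T_j(s):=\sum_{i:\,\sigma_{j,i}\le s}\sigma_{j,i}^2\le r\tau s\qquad\text{for all } j \text{ and } 0<s\le\tau. \tag{1}$$

### 3.2 Methods

**Truncation** keeps the leading singular directions of $\hat h$ on the anchor block.

**Pruning** has two steps.

1. (Sort the features into layers.) Find a finite-dimensional model $h=W(\phi_1,\dots,\phi_d)$ and an assignment of the coordinates of each $\phi_j$ to layers $l\in\mathbb Z$. Let $\Lambda_j$ be the diagonal matrix equal to $s_l$ on layer $l$. Let $\phi_j^l$ be the part of $\phi_j$ in layer $l$, and let $h^{j,l}$ be $h$ with $\phi_j$ replaced by $\phi_j^l$. We require, for all $j$,

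$$\tfrac12I\preceq\mathbb E_{\mu_j}\phi_j\phi_j^\top\preceq2I,\qquad \tfrac14\Lambda_j^2\preceq W_{(j)}W_{(j)}^\top\preceq\Lambda_j^2, \tag{L1}$$

$$\|h^{j,l}\|_D^2\le8\kappa r\tau s_l\ \ (l\ge0),\qquad \|h-\hat h\|_D\le3\varepsilon. \tag{L2}$$

2. (Prune each small layer.) For $l\ge0$, let $u=\phi_j^l(x_j)/\|\phi_j^l(x_j)\|$, with $0/0=0$, and set

$$C_{j,l}=\mathbb E_{x\sim D}\big[h^{j,l}(x)^2\,uu^\top\big],\qquad \theta_l=2^{-l/2}Ks_l^2 .$$

Within layer $l$, let $\Pi_{j,l}$ project onto the eigenvectors of $C_{j,l}$ with eigenvalue at most $\theta_l$. For $l<0$, let $\Pi_{j,l}$ be the identity. With $\Pi_j=\bigoplus_l\Pi_{j,l}$, return

$$\tilde h=W(\Pi_1\phi_1,\dots,\Pi_d\phi_d).$$

Neither step refers to the target. Step 1 is a feasibility search, and we make no claim about its running time.

## 4 Intuitions and Analysis

### 4.1 Simple example

**One direction.** Take two factors, each with one anchor point and one target point. The anchor cell has value $\sigma$, the two other observed cells have values $\sigma\phi_1$ and $\sigma\phi_2$, and the unseen cell has value $\sigma\phi_1\phi_2$. By (A3), $\phi_j=O(1)$. Suppose $\sigma$ is known. Training determines $\phi_j$ up to an error $p_j=O(\varepsilon/\sigma)$, so the error in the unseen cell is

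$$\underbrace{\sigma p_1\phi_2+\sigma\phi_1p_2}_{\text{main effects: }O(\varepsilon)}\ +\underbrace{\sigma p_1p_2}_{\text{interaction: }O(\varepsilon^2/\sigma)}.$$

**Many directions.** Now take $r$ directions, each with $\sigma^2=\varepsilon^2/K$, where $K\ge1$ is a free parameter. If the whole training error falls in one direction, the interaction costs $K\varepsilon^2$ in squared error. Deleting all the directions costs $r\varepsilon^2/K$. The better of these two options can be as large as $\sqrt r\,\varepsilon^2$.

**Only a few directions are suspect.** A direction that carries the whole error has training energy about $\varepsilon^2$, which is $K$ times its anchor energy. By (A4), the total training energy is $O(r\sigma^2)$, so only $O(r/K)$ directions can look like this. Deleting just those costs $r\varepsilon^2/K^2$. The two costs now meet at $K=r^{1/3}$.

The learner cannot do better. High training energy may be an error, or it may be real signal on inputs that the target uses less often. Without the target, these two cases look the same.

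### 4.2 Optimal rates for any number of factors

**Theorem 1.** *Fix $d\ge2$, $\kappa\ge d+1$ and $C,\gamma>0$. Over instances satisfying (A1)–(A4), the minimax risk has the following order.*

| Spectrum in every mode | $\mathcal R(\varepsilon)$ for $d=2$ | $\mathcal R(\varepsilon)$ for general $d$ |
|---|---|---|
| rank at most $r$ | $r^{1/3}\varepsilon^2$ | $r^{\frac{d-1}{d+1}}\varepsilon^2$ |
| $\sigma_{j,i}\le Ce^{-\gamma i}$ | $\varepsilon^2\log^{1/3}(1/\varepsilon)$ | $\varepsilon^2\log^{\frac{d-1}{d+1}}(1/\varepsilon)$ |
| $\sigma_{j,i}\le Ci^{-(1+\gamma)}$ | $(\varepsilon^2)^{\frac{6\gamma+4}{6\gamma+5}}$ | $(\varepsilon^2)^{1-\frac{d-1}{2(d+1)(1+\gamma)-1}}$ |

*The first row holds for all $\varepsilon>0$ and $r\ge1$, with constants depending only on $d,\kappa$. The other rows hold for small $\varepsilon$, with constants depending also on $C,\gamma$. Pruning attains the upper bounds for every $\kappa\ge1$.*

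**Proof sketch.** Training accuracy bounds the error of each factor separately. The matrix $C_{j,l}$ dominates the suitably scaled covariance of layer $l$ under every target allowed by (A1). After pruning, each additional factor therefore multiplies the squared error by $O(K)$. The trace of $C_{j,l}$ is small, so pruning costs only $O(r\varepsilon^2/K^2)$. For the lower bound, we construct $K^d$ suspects. Keeping any one of them is expensive in some instance, and deleting most of them is expensive in another. Appendix A contains the full proof.

### 4.3 Learning from samples

Let $d=2$. We use the function approximation assumption of SGZ, rescaled to unit bounds.

- **(A5)** Labels and $h^\star$ lie in $[-1,1]$. For each $k$, the learner has finite classes $\mathcal F_{1,k},\mathcal F_{2,k}$ of maps into the unit ball of $\mathbb R^k$, and $h_k^\star=\langle f_1,f_2\rangle$ for some $f_j\in\mathcal F_{j,k}$.

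Write $M_k=\log(|\mathcal F_{1,k}||\mathcal F_{2,k}|)$ and $\beta=(6\gamma+4)/(6\gamma+5)$.

**Theorem 2.** *Assume (A1)–(A5) and $\sigma_i\le Ci^{-(1+\gamma)}$. Constants may depend on $\kappa,C,\gamma$.*

*(a) For every $k\ge1$ and $\delta\in(0,1/2)$, there is a learner with the following guarantee. It uses $n$ labeled training examples and $\mathrm{poly}(k,n)(M_k+\log(1/\delta))$ unlabeled examples from $D$ and $\mu_\emptyset$. With probability at least $1-\delta$,*

$$\|\tilde h-h^\star\|^2_{D_{\rm test}}\lesssim\Big(k^{-(1+2\gamma)}+\frac{M_k+\log(1/\delta)}n\Big)^{\beta}.$$

*(b) Let $\kappa\ge3$ and let $n$ be large. There is a family of instances, sharing classes with $M_k\le2\log n$ for all $k$, on which every learner with $n$ labeled examples has worst-case expected test risk $\gtrsim n^{-\beta}$. This holds even if $D,\mu_1,\mu_2$ are known exactly.*

Take $k=n$ and $\delta=1/n$ in (a), and clip predictions to $[-1,1]$. For classes of polynomial size, the optimal expected risk then lies between constant multiples of $n^{-\beta}$ and $(\log n/n)^{\beta}$.

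### 4.4 Setting where truncation underperforms pruning

**Proposition 3.** *Let $d=2$ and $\kappa=3$. For every integer $r\ge1$ and every $\varepsilon>0$, there are a rank-$r$ instance and a rank-$r$ input $\hat h$, exact on the anchor block, such that every truncation $\hat h_k$, $0\le k\le r$, has test risk at least $\sqrt r\,\varepsilon^2/4$.*

Thus even the best truncation level in hindsight loses a factor of order $r^{1/6}$ against pruning. The proof is in Appendix A.5.

## 5 Conclusion

Extrapolating to an unknown target costs the cube root of the effective rank for two factors, and the power $(d-1)/(d+1)$ for $d$ factors. The cost comes from the interaction between errors in different factors, and unlabeled training data suffice to control it optimally.

Our learner needs access to the anchor distributions, as does the two-stage learner of SGZ. We do not know the optimal rate without this access. The two bounds in Theorem 2 also need not match when $M_k$ grows polynomially in $n$.

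## A Additional details for Section 4

### A.1 The upper bound

In this subsection we assume (A1)–(A4) and (1), and $\lesssim$ hides constants that depend only on $d$ and $\kappa$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

To allow for sampling error later, we analyze a slightly larger set of projections. Call orthogonal projections $\Pi_j=\bigoplus_l\Pi_{j,l}$ *admissible* if $\Pi_{j,l}=I$ for $l<0$ and, for $l\ge0$,

$$\|\Pi_{j,l}C_{j,l}\Pi_{j,l}\|\le2\theta_l,\qquad \operatorname{rank}(I-\Pi_{j,l})\le9\kappa r\tau s_l/\theta_l. \tag{2}$$

The projections of Step 2 are admissible, because $C_{j,l}\succeq0$ and $\operatorname{tr}C_{j,l}\le\|h^{j,l}\|_D^2$.

**Theorem 4.** *A model satisfying (L1)–(L2) exists. For every such model and all admissible projections, $\|\tilde h-h^\star\|^2_{D_{\rm test}}\lesssim K^{d-1}\varepsilon^2$.*

We first show that Step 1 is feasible, with room to spare.

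**Lemma 5.** *Some model satisfies (L1) with $\mathbb E_{\mu_j}\phi_j\phi_j^\top=I$, has $\|h^{j,l}\|_D^2\le4\kappa r\tau s_l$ for $l\ge0$, and has $\|h-\hat h\|_D\le2\varepsilon$.*

*Proof.* Put coordinate $i$ of $\phi_j^\star$ in layer $l$ when $\sigma_{j,i}\in(s_{l+1},s_l]$. For $d\ge3$, take $h=h^\star$.

For $d=2$, let $L\ge0$ be the least integer with $\kappa r\tau s_L\le\varepsilon^2$. Take $h=h^\star_{k'}$ with $k'=\#\{i:\sigma_i>s_L\}$ and $W=\mathrm{diag}(\sigma_1,\dots,\sigma_{k'})$. By (A4) and (1), $\|h-h^\star\|_D\le\varepsilon$.

In both cases (L1) holds and $\|h-\hat h\|_D\le2\varepsilon$. For a nonempty layer $l\ge0$, the function $h^{j,l}$ is a difference of two truncations of $h^\star$, both of which keep every coordinate with $\sigma_{j,i}>s_l$. Hence (A4) and (1) give

$$\|h^{j,l}\|_D\le2\sqrt{\kappa T_j(s_l)}\le2\sqrt{\kappa r\tau s_l}. \qquad\square$$

From now on, fix any model satisfying (L1)–(L2). For linear maps $N_j$ into Hilbert spaces, write $W[N_1,\dots,N_d]=(N_1\otimes\cdots\otimes N_d)W$. Let $F_j$ map $v$ to $\langle\phi_j(\cdot),v\rangle\in L^2(\mu_j)$. We write $g|_S$ for a function $g$ regarded as an element of $L^2(\mu_S)$. In this notation, $h|_\emptyset=W[F_1,\dots,F_d]$.

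**Lemma 6.** *For every $j$,*

$$\|W[N_1,\dots,N_d]\|\le\|N_j\Lambda_j\|_F\prod_{i\ne j}\|N_i\|, \tag{3}$$

$$\|W[F_1,\dots,F_{j-1},N_j,F_{j+1},\dots,F_d]\|^2\ge2^{-d-1}\|N_j\Lambda_j\|_F^2. \tag{4}$$

*Proof.* The mode-$j$ unfolding of $W[N_1,\dots,N_d]$ is $N_jW_{(j)}(\bigotimes_{i\ne j}N_i)^\top$. By (L1),

$$\tfrac14\|N_j\Lambda_j\|_F^2\le\|N_jW_{(j)}\|_F^2\le\|N_j\Lambda_j\|_F^2 .$$

This gives (3). For (4), use in addition that $\bigotimes_{i\ne j}F_i^\top F_i\succeq2^{-(d-1)}I$. $\square$

Let $G_j$ map $v$ to $\langle\phi_j(\cdot),v\rangle\in L^2(\nu_j)$. The next lemma shows that this map is well defined, and controls the error in each factor separately.

**Lemma 7.** *There are operators $A_j:L^2(\mu_j)\to L^2(\nu_j)$ with $\|A_j\|\le\sqrt\kappa$ such that $h^\star|_S$ is obtained from $h^\star|_\emptyset$ by applying $A_j$ in each mode $j\in S$. Moreover, $G_j$ is bounded, and $P_j:=G_j-A_jF_j$ satisfies $\|P_j\Lambda_j\|_F\lesssim\varepsilon$.*

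*Proof.* The first claim follows from the factorization argument of Douglas (1966). Let $\psi_j=f_j^\star$ if $d=2$, and $\psi_j=\phi_j^\star$ otherwise. Map $\langle\psi_j,v\rangle\in L^2(\mu_j)$ to $\langle\psi_j,v\rangle\in L^2(\nu_j)$. By (A3), this map is well defined and has norm at most $\sqrt\kappa$. Extend it by continuity, and by zero on the orthogonal complement, to obtain $A_j$. The formula for $h^\star|_S$ follows by multilinearity. For $d=2$, the expansion of $h^\star$ converges in each $L^2(\mu_S)$, since all the covariances are dominated by the trace-class operator $\kappa\Sigma$.

By (A1) and (L2),

$$\|(h-h^\star)|_S\|\le4\sqrt\kappa\,\varepsilon\qquad\text{for }|S|\le1. \tag{5}$$

In particular, $h\in L^2(\mu_{\{j\}})$. Apply (4) with $N_j=\phi_j(x_j)^\top$ and integrate over $x_j\sim\nu_j$. This gives $\mathbb E_{\nu_j}\|\Lambda_j\phi_j\|^2<\infty$, so $G_j$ is bounded.

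Finally, with $A_j$ acting in mode $j$,

$$W[F_1,\dots,P_j,\dots,F_d]=h|_{\{j\}}-A_jh|_\emptyset=(h-h^\star)|_{\{j\}}-A_j(h-h^\star)|_\emptyset .$$

By (5), the right side has norm $\lesssim\varepsilon$. Now apply (4). $\square$

The following lemma is where unlabeled training data substitute for the hidden target.

**Lemma 8.** *For admissible projections, $\|G_j\Pi_j\|^2\lesssim K$ and $\|(I-\Pi_j)\Lambda_j\|_F^2\lesssim K^{d-1}\varepsilon^2$.*

*Proof.* Fix $l\ge0$ and $x_j$. By (4) with $N_j=\phi_j^l(x_j)^\top$, the average of $h^{j,l}(x)^2$ over the other factors, drawn from their anchors, is at least $2^{-d-1}s_l^2\|\phi_j^l(x_j)\|^2$. The integrand defining $C_{j,l}$ is positive semidefinite, $u$ depends only on $x_j$, and $\mu_{\{j\}}\le\kappa D$. Therefore

$$\kappa C_{j,l}\succeq\mathbb E_{\mu_{\{j\}}}\big[h^{j,l}(x)^2uu^\top\big]\succeq2^{-d-1}s_l^2\,\mathbb E_{\nu_j}\phi_j^l\phi_j^{l\top}.$$

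By (2), the restriction of $G_j\Pi_j$ to layer $l$ has squared norm $\lesssim\theta_l/s_l^2=2^{-l/2}K$.

Let $J$ be the coordinate projection onto all layers $l<0$. On these layers $\Lambda_j\succeq\tau I$, so Lemma 7 gives

$$\|G_jJ\|\le\|A_jF_j\|+\|P_j\Lambda_j\|_F/\tau\lesssim1+\varepsilon/\tau\lesssim\sqrt K .$$

The squared norm of an operator is at most the sum of the squared norms of its restrictions to orthogonal blocks that span its domain. Since $\sum_{l\ge0}2^{-l/2}<4$, the first claim follows.

For the second claim, (2) gives

$$\|(I-\Pi_j)\Lambda_j\|_F^2\le\sum_{l\ge0}\frac{9\kappa r\tau s_l}{\theta_l}\,s_l^2=\frac{9\kappa r\tau^2}{K}\sum_{l\ge0}2^{-l/2},$$

and $r\tau^2/K=K^{d-1}\varepsilon^2$. $\square$

*Proof of Theorem 4.* Lemma 5 gives existence. We first bound the error on $\mu_{[d]}$. Put $B_j=A_jF_j\Pi_j$, so that $\|B_j\|\lesssim1$ and $G_j\Pi_j=B_j+P_j\Pi_j$. Telescoping over the modes gives

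$$\tilde h|_{[d]}-W[B_1,\dots,B_d]=\sum_{j=1}^dW[G_1\Pi_1,\dots,G_{j-1}\Pi_{j-1},P_j\Pi_j,B_{j+1},\dots,B_d].$$

The matrix $\Lambda_j$ is scalar on each layer, so it commutes with $\Pi_j$. Hence $\|P_j\Pi_j\Lambda_j\|_F\le\|P_j\Lambda_j\|_F\lesssim\varepsilon$. By (3) and Lemma 8, the sum has norm $\lesssim K^{(d-1)/2}\varepsilon$.

Next, Lemma 7 gives

$$W[B_1,\dots,B_d]-h^\star|_{[d]}=(A_1\otimes\cdots\otimes A_d)\big(W[F_1\Pi_1,\dots,F_d\Pi_d]-h^\star|_\emptyset\big).$$

Replace $F_j\Pi_j$ by $F_j$ one mode at a time. By (3), (5) and Lemma 8, this expression has norm

$$\lesssim\ \sum_j\|(I-\Pi_j)\Lambda_j\|_F+\|(h-h^\star)|_\emptyset\|\ \lesssim\ K^{(d-1)/2}\varepsilon .$$

This proves the bound on $\mu_{[d]}$. For any other $S$, replace $\nu_j$ by $\mu_j$ for $j\notin S$. Training coverage and (A3) still hold, and $\tilde h$ is unchanged, so the same bound holds on $\mu_S$. Summing over $S$ and using (A1) completes the proof. $\square$

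### A.2 The lower bound

**Lemma 9.** *Let $q\ge1$ be an integer and $\kappa=d+1$. There are $q^d+1$ instances satisfying (A1)–(A4), with common $D$ and anchors, each having exactly $q^{d+1}$ singular values in every mode, all equal to $\varepsilon/\sqrt q$. There is an input $\hat h$, valid for all of them, on which every extrapolator has risk at least $q^{d-1}\varepsilon^2/4$ in some instance.*

*Proof.* Put $m=q^d$, $\rho=qm$ and $\sigma=\varepsilon/\sqrt q$.

**Data distribution.** Each factor takes values in $\{a_1,\dots,a_\rho,b_1,\dots,b_m\}$. Let $\mu$ be uniform on the points $a_i$, and let $\pi$ be uniform on the points $b_i$. Every anchor is $\mu$. Let $D$ be the average of $d+1$ measures: $\mu^{\otimes d}$, and the $d$ measures obtained from it by replacing one factor with $\pi$.

**Instances.** All instances use $W^\star=\sigma\sum_{i\le\rho}e_i^{\otimes d}$. Within an instance, all factors share a feature map $\phi$ and a target $\nu$, and $D_{\rm test}=\nu^{\otimes d}$. For $d=2$, take $f_j^\star=\sqrt\sigma\,\phi$.

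- In instance $0$, set $\phi(a_i)=\sqrt\rho\,e_i$, $\phi(b_i)=\sqrt\rho\,e_i$ and $\nu=\frac1q\pi+(1-\frac1q)\mu$.
- In instance $i\in[m]$, change $\phi(b_i)$ to $0$ and set $\nu=\frac1m\delta_{b_i}+(1-\frac1m)\mu$.

Call the regression functions $h^{(0)},\dots,h^{(m)}$. They take only the values $0$ and $v:=\sigma\rho^{d/2}$.

**The assumptions hold.** In every instance $\nu\le\pi+\mu$, which gives (A1). Since $\mathbb E_\mu\phi\phi^\top=I$, (A2) holds with the stated singular values. In instance $0$ we have $\mathbb E_\pi\phi\phi^\top\preceq qI$, so $\mathbb E_\nu\phi\phi^\top\preceq2I$. In the other instances, $\mathbb E_\nu\phi\phi^\top\preceq I$. This gives (A3). The rank-one terms of $h^\star$ have disjoint supports, so for $0\le k\le\rho$,

$$\|h^\star-h^\star_{j,k}\|_D^2\le\frac{(\rho-k)\sigma^2+d\,q\,(m-k)_+\,\sigma^2}{d+1}\le(\rho-k)\sigma^2 .$$

This is (A4).

**One input fits every instance.** On the support of $D$, the functions $h^{(0)}$ and $h^{(i)}$ differ at exactly $d$ points. Each has one factor equal to $b_i$ and the others equal to $a_i$. Hence

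$$\|h^{(0)}-h^{(i)}\|_D^2=\frac{d\,v^2}{(d+1)m\rho^{d-1}}\le q\sigma^2=\varepsilon^2. \tag{6}$$

We take $\hat h=h^{(0)}$ in all instances, so the law of the output $\tilde h$ does not depend on the instance.

**Risk.** Write $\tilde h(b_i,\dots,b_i)=t_iv$, and let $R_i$ be the test risk in instance $i$. The point $(b_i,\dots,b_i)$ has test mass $\rho^{-d}$ in instance $0$ and $m^{-d}$ in instance $i$. Therefore

$$R_0\ge\sigma^2\sum_{i=1}^m(1-t_i)^2,\qquad R_i\ge q^d\sigma^2t_i^2=m\sigma^2t_i^2 . \tag{7}$$

Since $(1-t)^2+t^2\ge1/2$ for every real $t$,

$$\frac12R_0+\frac1{2m}\sum_{i=1}^mR_i\ge\frac{m\sigma^2}4=\frac{q^{d-1}\varepsilon^2}4 .$$

Taking expectations covers randomized extrapolators. $\square$

The ties among singular values are inessential. Multiplying the diagonal entries of $W^\star$ by strictly decreasing numbers just below $1$ preserves (A1)–(A4) and (6), and changes the risk bound arbitrarily little. The same applies to Proposition 3.

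### A.3 Proof of Theorem 1

In each case, we verify (1) and apply Theorem 4. We then choose $q$ in Lemma 9.

**Rank at most $r$.** For $s\le\tau$ we have $T_j(s)\le rs^2\le r\tau s$. For the lower bound, take $q=\lfloor r^{1/(d+1)}\rfloor$.

**Polynomial decay.** Put $a=1+\gamma$ and assume $\varepsilon\le C$. For $s\le\tau$,

$$T_j(s)\le\int_0^\infty\min(s^2,C^2t^{-2a})\,dt\le2C^{1/a}s^{2-1/a}\le2(C/\tau)^{1/a}\,\tau s .$$

So (1) holds if $K^{d+1-1/(2a)}\ge2(C/\varepsilon)^{1/a}$. It suffices to take $K=2Q$, where

$$Q=(C/\varepsilon)^{2/(2(d+1)a-1)} .$$

For the lower bound, take $q=\lfloor Q\rfloor$. Then $\varepsilon/\sqrt q\le Cq^{-(d+1)a}$, so the instances of Lemma 9 satisfy the decay condition. Both bounds have order $Q^{d-1}\varepsilon^2$.

**Exponential decay.** For $s\le\tau\le C$,

$$T_j(s)\le\int_0^\infty\min(s^2,C^2e^{-2\gamma t})\,dt\le\frac{s^2(1+\log(C/s))}\gamma\le\frac{1+\log(C/\tau)}\gamma\,\tau s .$$

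The last step uses that $s(1+\log(C/s))$ increases on $(0,C]$. Since $\log(C/\tau)=\log(C/\varepsilon)+\frac{\log r}{2(d+1)}$, condition (1) holds for small $\varepsilon$ with $r=(2/\gamma)\log(C/\varepsilon)$.

For the lower bound, take $q=\lfloor(\gamma^{-1}\log(C/\varepsilon))^{1/(d+1)}\rfloor$. Then $\varepsilon/\sqrt q\le\varepsilon\le Ce^{-\gamma q^{d+1}}$, as required. $\square$

### A.4 Proof of Theorem 2

**Part (a): regression.** Let $\hat h$ minimize the empirical squared loss over the functions $g=\langle f_1,f_2\rangle$ with $f_j\in\mathcal F_{j,k}$. For a label $z$, the excess loss $(g-z)^2-(h^\star-z)^2$ has absolute value at most $4$. Its mean is $\|g-h^\star\|_D^2$, and its second moment is at most $16$ times its mean. Bernstein's inequality and a union bound give, with probability at least $1-\delta/3$,

$$\|\hat h-h^\star\|_D^2\lesssim\|h_k^\star-h^\star\|_D^2+\frac{M_k+\log(1/\delta)}n .$$

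By (A4), $\|h_k^\star-h^\star\|_D^2\le\kappa C^2k^{-(1+2\gamma)}$. Let $\varepsilon^2$ be a sufficiently large constant times the quantity in parentheses in (a). Then both $\hat h$ and $h_k^\star$ are within $\varepsilon$ of $h^\star$. If $\varepsilon>\min(1,C)$, the zero predictor proves the claim. Otherwise, choose $K$ as in Appendix A.3 and $L$ as in Lemma 5. Then $2^L<2\kappa K^2$, so $1/s_L$ and $1/\theta_l$ for $0\le l<L$ are polynomial in $n$.

**Candidates for Step 1.** Consider models with $\phi_j=U_jf_j$, where $f_j\in\mathcal F_{j,k}$ and $U_j$ is a matrix with at most $k$ rows and $\|U_j\|\le1/s_L$. Let $W$ be diagonal with entries in $(s_L,1]$. Assign layers according to these entries, as in Lemma 5. The second half of (L1) then holds automatically, and all layers have $l<L$.

Let $k'=\min(k,\#\{i:\sigma_i>s_L\})$. Then $\|h^\star_{k'}-h^\star\|_D\le\varepsilon$, so $h^\star_{k'}$ satisfies the conclusions of Lemma 5 by the same proof. It is also a candidate. Indeed, $\sigma_1\le\|h^\star\|_{\mu_\emptyset}\le1$. Writing $h_k^\star=\langle f_1,f_2\rangle$, we have for $i\le k'$

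$$\phi^\star_{1,i}(x_1)=\sigma_i^{-1}\big\langle f_1(x_1),\ \mathbb E_{\mu_2}[\phi^\star_{2,i}f_2]\big\rangle .$$

This defines $U_1$, and Bessel's inequality gives $\|U_1\|\le1/s_L$. The other factor is symmetric.

**Checking Step 1 from samples.** For each pair $(f_1,f_2)$, estimate the second-moment matrices of $f_j$ under $\mu_j$, and of $w=(f_1\otimes f_2,\hat h)$ under $D$. We ask for operator-norm error at most

$$\zeta=\frac{\varepsilon^2}{4(1+k/s_L^4)} .$$

By Hoeffding's inequality applied to each entry, the stated number of unlabeled examples achieves this for all pairs, with probability at least $1-\delta/3$.

For any candidate, $h^{j,l}$ and $h-\hat h$ are linear in $w$, with squared coefficient norm at most $1+k/s_L^4$. Their squared norms are therefore estimated to within $\varepsilon^2$, uniformly over candidates. The covariance of $\phi_j$ is estimated to within $1/4$. Select a candidate whose empirical quantities satisfy the following conditions:

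- both covariances are within $1/4$ of $I$;
- $\|h^{j,l}\|^2\le5\kappa r\tau s_l$ for $0\le l<L$;
- $\|h-\hat h\|^2\le5\varepsilon^2$.

For $0\le l<L$ we have $\varepsilon^2<\kappa r\tau s_l$. Hence $h^\star_{k'}$ passes these tests, and every candidate that passes satisfies (L1)–(L2).

**Step 2 from samples.** Estimate each $C_{j,l}$ by an empirical average $\hat C_{j,l}$ over fresh unlabeled examples. The summands have norm at most $s_L^{-4}$. With the stated sample size and probability at least $1-\delta/3$, every estimate has operator-norm error at most $\theta_l$ and trace error at most $\varepsilon^2$. Thresholding $\hat C_{j,l}$ at $\theta_l$ then gives projections satisfying (2). By Theorem 4, the test risk is $\lesssim K\varepsilon^2\lesssim\varepsilon^{2\beta}$.

**Part (b).** Use Lemma 9 with $d=2$, $\varepsilon^2=1/(2n)$ and $q=\lfloor Q\rfloor$. For large $n$, we have $v=\rho\sigma\le C\rho^{-\gamma}\le1$ and $m+1\le n$. Let $\mathcal F_{j,k}$ consist of the first $k$ coordinates of the $m+1$ embeddings $\sqrt\sigma\,\phi$, padded with zeros if necessary. Use labels in $\{-1,1\}$ with conditional mean $h^{(i)}$. Then (A5) holds with $M_k\le2\log n$.

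Let $\mathbb P_i$ be the law of the labeled sample in instance $i$. Wherever $h^{(0)}$ and $h^{(i)}$ differ, the label means are $v$ and $0$, so the conditional KL divergence is at most $v^2$. By (6), $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le n\varepsilon^2=1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Thus

$$\mathbb E_0(1-t_i)^2+\mathbb E_it_i^2\ge\tfrac12\int\min(d\mathbb P_0,d\mathbb P_i)\ge\tfrac14 .$$

Averaging (7) as before, some instance has expected risk at least $q\varepsilon^2/8\gtrsim n^{-\beta}$. $\square$

### A.5 Proof of Proposition 3

Each factor takes values in $\{a_1,\dots,a_r,b\}$. Let the anchor $\mu$ be uniform on the points $a_i$, and set

$$D=\tfrac13(\mu\otimes\mu+\delta_b\otimes\mu+\mu\otimes\delta_b),\qquad \nu=\tfrac12(\mu+\delta_b),\qquad D_{\rm test}=\nu\otimes\nu .$$

Take $W^\star=\sigma I$ with $\sigma^2=\varepsilon^2/\sqrt r$. In both factors, let $\phi^\star(a_i)=\sqrt r\,e_i$ and $\phi^\star(b)=0$. Conditions (A1)–(A4) hold with $\kappa=3$.

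Define $\hat h$ by changing the feature of $b$ to $r^{1/4}e_1$ in both factors. Then $\|\hat h-h^\star\|_D^2=\frac23\sigma^2\sqrt r\le\varepsilon^2$.

For $k\ge1$, the truncation $\hat h_k$ has error $\sigma\sqrt r$ at $(b,b)$, a point of test mass $1/4$. The truncation $\hat h_0=0$ has risk $\frac14\|h^\star\|^2_{\mu\otimes\mu}=r\sigma^2/4$. In both cases, the risk is at least $r\sigma^2/4=\sqrt r\,\varepsilon^2/4$. $\square$
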